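\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SIGMA}{\boldsymbol\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Trade-off between Rounds and Queries\\ in the Reconstruction from Pooled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary signal of length $n$ with $k=n^\theta$ ones is to be reconstructed from additive queries. A query is a multiset of at most $\Gamma$ entries, none of which occurs more than $W$ times, and the queries are conducted in $r$ parallel rounds. Gebhard, Hahn-Klimroth, Kaaser and Loick asked what trade-offs arise in such partially parallel schemes. We determine the trade-off, including the leading constant, for every fixed $r$ and all polynomially growing $W$ and $\Gamma\ge n^{1-\theta+\Omega(1)}$.
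First, we give a polynomial-time algorithm that works as a pipeline: different digits of one query result serve parts of the signal that are at different stages of the search.
Secondly, we prove that no scheme does better, whatever its running time.
Whenever $\Gamma/W\le n^{1-\Omega(1)}$, every additional round strictly lowers the threshold. For multisets of size $n/2$, the query model of Gebhard et al., the thresholds decrease from $\frac{1-\theta}{\theta}k$ towards the counting bound $(1-\theta)k$.
Finally, for ordinary pools of size $n/k$ we show that the optimal number of queries is $\Theta(k(\ln n)^{1/r})$, uniformly in $r$.
\end{abstract}

\section{Introduction}
In the \emph{binary pooled data problem} an unknown signal $\SIGMA\in\{0,1\}^n$ has Hamming weight $k$. We may form a pool of entries and learn how many ones it contains, counted with multiplicity. The task is to find $\SIGMA$ with few such queries. We work in the sublinear regime $k=\lfloor n^\theta\rfloor$, $0<\theta<1$.

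Most of the literature treats one of two extremes. Either all queries are fixed in advance, or each query may depend on all earlier results. A laboratory that evaluates one plate of pools at a time is in neither situation. Gebhard, Hahn-Klimroth, Kaaser and Loick \cite{GHKL} therefore end their study of parallel reconstruction by asking for the trade-offs of \emph{partially parallel} designs, in which $L$ processing units evaluate queries simultaneously.

In their model a pool is a multiset of $\Gamma=n/2$ entries. So a pool has a limited volume, and an entry may be repeated. These two features turn out to govern the answer. We treat the volume $\Gamma$ and the largest permitted multiplicity $W$ as parameters and ask:
\begin{enumerate}
\item For which $(m_1,\dots,m_r)$ can $\SIGMA$ be inferred in $r$ rounds with $m_j$ queries in round $j$?
\item For which $(m_1,\dots,m_r)$ can this be done in polynomial time?
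\end{enumerate}
We answer both questions to first order, and the two answers coincide.

\subsection{The Teacher-Student Model with Rounds}
A teacher draws $\SIGMA$ uniformly from the vectors of weight $k$. In each of $r$ rounds the student submits a list of pools and receives their results. The list may depend on the results of earlier rounds. In the end the student has to name $\SIGMA$ with high probability (w.h.p.), that is, with probability $1-o(1)$ as $n\to\infty$.

Rounds help because volume is scarce. At first almost all the volume of a pool is spent on zeros. Once a one has been confined to a small set of candidates, the student can afford to put these candidates into many pools, or many times into one pool. Information about this part of the signal then becomes cheaper.

\subsection{Related Work}
\paragraph*{Information-Theoretic Aspects}
For pools of arbitrary size without repetitions, Djackov \cite{Dj} proves that a parallel design needs $(1-o(1))m_{\rm para}$ queries, where
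\[
m_{\rm para}=2\,\frac{1-\theta}{\theta}\,k .
\]
Grebinski and Kucherov \cite{GK} show that $(2+o(1))m_{\rm para}$ parallel queries identify every signal. Gebhard et al.\ \cite{GHKL} and Feige and Lellouche \cite{FL} show that $(1+o(1))m_{\rm para}$ queries identify a random one. If neither volume nor multiplicity is bounded, a single query suffices, as observed in \cite{HHMR}. Bounded pool sizes have been studied for binary group testing \cite{GGJZ,GHP}, mainly for $\Gamma=o(n/k)$. We know of no earlier sharp threshold for additive queries of bounded volume and a fixed number $r\ge2$ of rounds.

\paragraph*{Algorithmic Aspects}
Bshouty \cite{Bs} gives an efficient sequential algorithm with $(1+o(1))m_{\rm para}$ queries. The parallel algorithms of \cite{GHKL} and of Karimi et al.\ \cite{Ka} need $\Theta(k\ln n)$ queries. Spatial coupling reduces this to $O(k)$ \cite{HM} and then to $(\frac{1+\sqrt\theta}{1-\sqrt\theta}+o(1))m_{\rm para}$ \cite{HHMR}. Concatenated parallel designs are studied by Soleymani and Javidi \cite{SJ}.

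The closest work on rounds concerns a different problem, stable sparse recovery from real-valued measurements. Indyk, Price and Woodruff \cite{IPW} shrink candidate sets in order to raise the signal-to-noise ratio, and use $O(kr\ln^{1/r}(n/k))$ measurements in $O(r\log^*k)$ rounds. Price and Woodruff \cite{PW} prove an $r$-round lower bound $\Omega(r\ln^{1/r}n)$ for $k=1$, and Kamath and Price \cite{KP} obtain bounds for growing $k$. Our use of shrinking candidate sets follows \cite{IPW}. These works do not determine leading constants.

\subsection{Our Contributions}
Let $1\le W\le\Gamma$ be integers with
\[
\Gamma=n^{\gamma+o(1)},\qquad W=n^{w+o(1)},\qquad \beta:=\gamma+\theta-1>0 .
\]
Thus a random pool of full size contains $n^{\beta+o(1)}$ ones. Ordinary pools have $w=0$, and arbitrary multisets of size $n/2$ have $\gamma=w=1$.

Informally, a one is at \emph{level} $u$ if it has been confined to $n^{\gamma-u}$ candidates. All ones start at level $\beta$ and have to reach level $\gamma$. It will turn out that a query carries $\varphi(u)\ln n$ nats about the ones of level at most $u$, where
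\[
\varphi(u)=\min\Big\{u,\ \frac{u+w}{2},\ w+\frac\theta2\Big\}.
\]
A \emph{schedule} with costs $c=(c_1,\dots,c_r)\in[0,\infty)^r$ is a sequence of non-decreasing functions $u_j:[0,1]\to[\beta,\gamma]$ such that $\beta\equiv u_1\le u_2\le\dots\le u_{r+1}\equiv\gamma$ and
\begin{equation}\label{eq:schedule}
\int_0^x\big(u_{j+1}(y)-u_j(y)\big)\,dy\ \le\ c_j\,\varphi(u_j(x))\qquad\text{for all }x\in[0,1],\ j\in[r].
\end{equation}
One should read $u_j(x)$ as the level of the $xk$-th one before round $j$. Let $\cF_r$ be the set of all $c$ that admit a schedule, and let
\[
\tau_r=\min\{c_1+\dots+c_r:\ c\in\cF_r\}.
\]

\paragraph*{Algorithmic Results}
The \emph{Pipeline Algorithm} (Algorithm~\ref{alg}) executes any given schedule. Its ingredients are defined in Section~\ref{sec:alg}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$n$, $k$, $\eps$, a schedule $(u_j)$ with costs $c$, a querying method}
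\KwOut{an estimate of $\SIGMA$}
partition $[n]$ at random into $B$ buckets and let $C_b$ be the $b$-th bucket\;
\For{$j=1$ \KwTo $r$}{
 for each $b$, cut $C_b$ into roughly $n^{u_{j+1}(b/B)-u_j(b/B)}$ cells and form its packet (Lemma~\ref{lem:packet})\;
 fill the packets, in the order of $b$, into layers $1,2,\dots$\;
 superpose the layers and conduct the resulting queries in parallel (Corollary~\ref{cor:layers})\;
 decode the packets and replace each $C_b$ by the union of its cells that contain a one\;
}
output the indicator vector of $\bigcup_b C_b$\;
\caption{The Pipeline Algorithm}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $r\ge1$, $c\in\cF_r$ and $\eps>0$ be fixed. Algorithm~\ref{alg} runs in polynomial time, conducts at most $(c_j+\eps)k$ queries in round $j$, and outputs $\SIGMA$ w.h.p. This holds for every signal of weight $k$.
\end{theorem}

\paragraph*{Information-Theoretic Results}
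Outside of $\cF_r$ reconstruction is impossible.

\begin{theorem}\label{thm:inf}
Let $r\ge1$ and $c\in[0,\infty)^r\setminus\cF_r$ be fixed. Every $r$-round scheme with at most $c_jk$ queries in round $j$ outputs $\SIGMA$ with probability at most $n^{-\Omega(k)}$. For fixed $\eps>0$ the same is true of every $r$-round scheme with at most $(\tau_r-\eps)k$ queries in total, even if it chooses the sizes of the rounds adaptively.
\end{theorem}

Hence $\tau_rk$ is both the information-theoretic and the algorithmic threshold for $r$ rounds. The next theorem evaluates it.

\begin{theorem}\label{thm:eval}
\begin{enumerate}
\item[(a)] We have $\tau_1=(1-\theta)/\varphi(\beta)$ and $\lim_{r\to\infty}\tau_r=(1-\theta)/\varphi(\gamma)$.
\item[(b)] If $\gamma<1+w$, then $\tau_1>\tau_2>\tau_3>\cdots$. Otherwise all $\tau_r$ are equal.
\item[(c)] Let $\gamma=w=1$, and let $z>0$ solve $z-\ln(1+z)=\theta/(1-\theta)$. Then
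\[
\tau_1=\frac{1-\theta}{\theta},\qquad \tau_2=\frac{1-\theta}{\theta}\cdot\frac{z}{1+z},\qquad \lim_{r\to\infty}\tau_r=1-\theta ,
\]
and for every $r$,
\[
r\,(r!\,\theta)^{-1/r}-1-\ln r\ \le\ \tau_r\ \le\ r\,(r!\,\theta)^{-1/r}.
\]
\end{enumerate}
\end{theorem}

In case (c), Proposition~\ref{prop:ode} describes all of $\cF_r$ by an explicit system of differential equations. The question about $L$ processing units has the following answer.

\begin{corollary}\label{cor:L}
Suppose that at most $L$ queries can be conducted per round, and let $\eps>0$. Put $\lambda_r=\min\{\lambda:(\lambda,\dots,\lambda)\in\cF_r\}$. Then $r$ rounds suffice in polynomial time if $L\ge(\lambda_r+\eps)k$, and they do not suffice at all if $L\le(\lambda_r-\eps)k$. If $\gamma=w=1$ and $L=o(k)$, then $(1+\eps)(1-\theta)k/L$ rounds suffice in polynomial time and $(1-\eps)(1-\theta)k/L$ rounds do not suffice at all.
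\end{corollary}

\paragraph*{Pools of Critical Size}
The thresholds $\tau_r$ diverge as $\beta\to0$. At the boundary $\Gamma=\lfloor n/k\rfloor$, the customary pool size in group testing, rounds change the order of magnitude.

\begin{theorem}\label{thm:crit}
Let $\Gamma=\lfloor n/k\rfloor$ and let $r=r(n)\ge1$ be arbitrary. There is a polynomial-time $r$-round scheme with $W=1$ that outputs $\SIGMA$ w.h.p.\ using $O(k(\ln n)^{1/r})$ queries, where the constant depends only on $\theta$. Every $r$-round scheme with at most $\frac1{100}k(\ln(n/k))^{1/r}$ queries fails w.h.p., even for $W=\Gamma$. In particular, $\Theta(\ln\ln n)$ rounds are necessary and sufficient for $O(k)$ queries.
\end{theorem}

\subsection{Discussion}
The known lower bounds, $m_{\rm para}$ for parallel and $m_{\rm para}/2$ for sequential schemes, assume pools without repetitions. They do not extend to arbitrary multisets of size $n/2$. By Theorem~\ref{thm:eval}(c), the one-round threshold there is $m_{\rm para}/2$, and two rounds go strictly below it. Some values are:
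\[
\begin{array}{c|cccc}
\theta & m_{\rm para}/k & \tau_1 & \tau_2 & \lim\tau_r\\ \hline
0.1 & 18 & 9 & 3.19 & 0.9\\
0.3 & 4.67 & 2.33 & 1.29 & 0.7\\
0.5 & 2 & 1 & 0.68 & 0.5
\end{array}
\]
These gains require polynomially large multiplicities, which the random design of \cite{GHKL} does not produce. In the boundary case $\gamma=1$, $w=0$, all $\tau_rk$ equal $m_{\rm para}$.

The trade-off itself does not depend on repetitions. For ordinary pools of size $n^\gamma$ with $1-\theta<\gamma<1$, the thresholds decrease strictly from $2(1-\theta)/(\gamma+\theta-1)$ towards $2(1-\theta)/\min\{\gamma,\theta\}$. So for $\theta>1/2$, pools of only $k$ entries come within $\eps k$ of $m_{\rm para}$ in a bounded number of rounds.

Pipelining is essential. If all ones advance in lock-step, the functions $u_j$ are constant. For $\gamma=w=1$ the best such schedule costs $r(\theta^{-1/r}-1)\ge\ln(1/\theta)$, which exceeds $1-\theta$.

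\section{Model and Notation}
A \emph{query} is a vector $a\in\{0,\dots,W\}^n$ whose \emph{size} $\sum_va(v)$ is at most $\Gamma$. Its result is $\scal a\SIGMA$. We identify subsets of $[n]$ with their indicator vectors. Schemes may be randomized, and a bound on the number of queries has to hold in every execution. In \cite{GHKL} pools have size exactly $\Gamma$. For $W=\Gamma$ this costs one extra query: we fill every pool up with copies of entry $1$ and also query $\Gamma$ copies of that entry.

Outside of Section~\ref{sec:crit}, the parameters $\theta,\gamma,w,r$ are fixed and $n$ is large. We have $\gamma-\beta=1-\theta$. The function $\varphi$ is concave, non-decreasing, $1$-Lipschitz and positive on $[\beta,\gamma]$. The following fact, proved in the appendix, shows that $\tau_r$ and $\lambda_r$ are well defined.

\begin{lemma}\label{lem:closed}
The set $\cF_r$ is non-empty and closed. Increasing a coordinate of a point of $\cF_r$ gives a point of $\cF_r$.
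\end{lemma}

The algorithm uses a small constant $\eta\in(0,\theta/2)$, to be chosen later, and the integers
\[
B=\lfloor k/\ln^2n\rfloor,\qquad s=\lceil(1+\eta)k/B\rceil,\qquad q=\lceil n^\eta\rceil,\qquad Q=sq .
\]
It partitions $[n]$ uniformly at random into $B$ \emph{buckets} whose sizes differ by at most one. Let $\cR$ be the event that no bucket contains more than $s$ ones. The number of ones in a bucket is hypergeometric with mean $(1+o(1))k/B$. The Chernoff bound applies to this distribution \cite{Ho}, so $\mathbb P(\cR)\ge1-B\exp(-\Omega(\ln^2n))=1-o(1)$. Given $\cR$, the analysis in the next section is deterministic.

\section{Pipeline Algorithm}\label{sec:alg}
\paragraph*{Outline}
Bucket $b$ keeps a \emph{candidate set} $C_b$ that contains all its ones. To shrink this set it needs the values of some linear forms with coefficients below $q$. We let every query carry about one such form in each of several \emph{layers}. Forms in high layers take up much volume per candidate, so only buckets with few candidates can use them. A bucket at level $u$ can afford about $\varphi(u)/\eta$ layers, and \eqref{eq:schedule} is the condition under which all forms find an affordable place.

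The building blocks are classical. We use power sums as in BCH codes, which were applied to pooled data in \cite{Ka}. The alternating sums in Lemma~\ref{lem:binary} come from Lindstr\"om's detecting matrices \cite{Li}; see also \cite{CM,Bs}. Superposition with successive cancellation, and the picture of signals occupying different digits, are familiar from multiple-access coding \cite{CW,ADT}.

\paragraph*{Formal Analysis}
An \emph{atom} of bucket $b$ is a vector $z\in\{0,\dots,q-1\}^n$ supported on $C_b$. On $\cR$, its \emph{value} $\scal z\SIGMA$ lies in $\{0,\dots,Q-1\}$.

\begin{lemma}\label{lem:packet}
Let $g\ge1$ be a bounded integer. There are a partition of $C_b$ into \emph{cells} of size at most $\lceil4|C_b|/q^g\rceil$ and a list of $gs$ atoms, each constant on every cell, whose values determine the number of ones in every cell. Construction and decoding take polynomial time.
\end{lemma}
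\begin{proof}
Take a prime $p\in(q^g/2,q^g]$; note that $p>s$. Split $C_b$ as evenly as possible into $p-1$ possibly empty cells, labelled $1,\dots,p-1$. Let $\chi(v)$ be the label of $v$. For each $e\in[s]$, the $g$ base-$q$ digits of $\chi(v)^e\bmod p$ define $g$ atoms.

The values of these atoms give the power sums $\sum_{v\in C_b}\SIGMA(v)\chi(v)^e\bmod p$ for $e\in[s]$. Pad the multiset of labels of the ones with zeros to size $s$. As $p>s$, Newton's identities yield the monic polynomial over $\mathbb F_p$ with this multiset of roots. We find its non-zero roots and their multiplicities by trying all $p=n^{O(1)}$ field elements.
\end{proof}

We call this list the \emph{packet} of the bucket. A bucket has one packet per round. Given an integer $D$, a \emph{track} is a sequence of $D$ atoms that consists of complete packets followed by zero atoms. No packet occurs twice, so atoms in different tracks have disjoint supports. A track is \emph{decoded} if the cell counts of all its packets are known. By Lemma~\ref{lem:packet}, the values of its $D$ atoms decode a track. Since atoms are constant on cells,
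\begin{equation}\label{eq:cancel}
\text{for an atom $z$ of a decoded track and any $f$ with $f(0)=0$, we can compute }\sum_v\SIGMA(v)f(z(v)).
\end{equation}

We first stack tracks without repeating entries. Let
\[
d=2\lceil\log_2Q\rceil+\lceil\ln^{2/3}n\rceil,\qquad \cS=\{S\subseteq[d]:2^{|S|-1}\ge Q\},\qquad\rho=|\cS|/2^d .
\]
Then $2^d=n^{2\eta+o(1)}$, and $\rho=1-o(1)$ by Chebyshev's inequality.

\begin{lemma}\label{lem:binary}
Let $e\ge0$ be bounded. Suppose that tracks are arranged in layers $1,\dots,e$ with at most $\rho2^{de}$ tracks each, and that the candidate sets in layer $\ell$ have size at most $N_\ell$. Then there are vectors $a_{i,t}\in\{0,1\}^n$, $i\in[2^{de}]$, $t\in[D]$, whose results decode all tracks in polynomial time. They are supported on the buckets involved and have size at most $\sum_{\ell=1}^e2^{d\ell}N_\ell$.
\end{lemma}
\begin{proof}
We use induction on $e$, taking zero vectors for $e=0$. Let $e\ge1$. Distribute the tracks of each of the layers $2,\dots,e$ evenly over $2^d$ groups, indexed by the sets $S\subseteq[d]$. The induction hypothesis provides vectors $a^S_{i,t}$, $i\in[2^{d(e-1)}]$, for group $S$. Assign the tracks of layer $1$ to distinct pairs $(i,S)$ with $S\in\cS$; there are $\rho2^{de}$ such pairs. Let $z^S_{i,t}$ be the $t$-th atom of the track at $(i,S)$, or zero if there is no such track.

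For $R,S\subseteq[d]$ let $g_S(R)=|R\cap S|\bmod2$ if $S\ne\emptyset$, and let $g_\emptyset(R)=1$. Order the subsets of $S$ of odd size arbitrarily. Let $f_S(R,z)=1$ if $R\cap S$ is among the first $z$ of them, and $f_S(R,z)=0$ otherwise. The new vectors, indexed by $(i,R)$ and $t$, are
\[
a_{(i,R),t}(v)=\sum_{S\subseteq[d]}\Big(g_S(R)\,a^S_{i,t}(v)+f_S\big(R,z^S_{i,t}(v)\big)\Big).
\]
All summands are $0/1$ vectors supported on different buckets. So the sum is a $0/1$ vector, and its size is at most $2^d\big(\sum_{\ell=2}^e2^{d(\ell-1)}N_\ell+N_1\big)$, as claimed.

To decode, fix $i$. The result of $a_{(i,R),t}$ is $\sum_Sy^S_t(R)$, where
\[
y^S_t(R)=g_S(R)\scal{a^S_{i,t}}\SIGMA+\sum_v\SIGMA(v)f_S\big(R,z^S_{i,t}(v)\big)
\]
depends on $R$ only through $R\cap S$. We determine the functions $y_t^S$ in order of non-increasing $|S|$. Suppose that $S\neq\emptyset$ is next, and let $y_t$ be the result after subtracting the functions already found. No other remaining set $S'$ contains $S$. Toggling an element of $S\setminus S'$ shows that $\sum_{R\subseteq S}(-1)^{|R|}y_t^{S'}(R)=0$. Therefore
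\[
\sum_{R\subseteq S}(-1)^{|R|+1}y_t(R)=2^{|S|-1}\scal{a^S_{i,t}}\SIGMA+\scal{z^S_{i,t}}\SIGMA .
\]
The last term is less than $Q\le2^{|S|-1}$ if $S\in\cS$, and it is zero otherwise. Division with remainder thus gives both inner products. Doing this for all $t$ decodes the track at $(i,S)$. By \eqref{eq:cancel} we can then compute $y_t^S$ for all $t$.

In the end only $y_t^\emptyset=\scal{a^\emptyset_{i,t}}\SIGMA$ remains. Layer $1$ is now decoded, and the results of all $a^S_{i,t}$ are known. By induction they decode the other layers.
\end{proof}

Repetitions provide cheaper layers, which we put underneath. Let
\[
P_1=\max\{0,\lceil w/\eta\rceil-1\},\qquad P_2=\lceil\theta/(2\eta)\rceil-1\ge1,\qquad T=2^{dP_2}.
\]
Then $Q^{P_1}\le W$ and $T\le kn^{-\Omega(1)}$, while $\eta P_1\ge w-\eta$ and $\eta P_2\ge\theta/2-\eta$. Define
\[
\bar\ell(u)=\lfloor\varphi(u)/\eta\rfloor-2 .
\]
Since $\varphi\le w+\theta/2$, we have $\bar\ell(u)\le P_1+P_2$.

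\begin{corollary}\label{cor:layers}
Suppose that tracks are arranged in layers $1,\dots,P_1+P_2$ with at most $\rho T$ tracks each. Suppose that for every bucket $b$ there is $u\in[\beta,\gamma]$ such that $|C_b|\le n^{\gamma-u+\eta/2}$ and the packet of $b$ lies in a layer $\ell\le\bar\ell(u)$. Then $DT$ parallel queries decode all tracks in polynomial time.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:binary} with $e=P_2$ to the layers $P_1+1,\dots,P_1+P_2$ to obtain vectors $a_{i,t}$. For $\ell\le P_1$ let $z^\ell_{i,t}$ be the $t$-th atom of the $i$-th track of layer $\ell$, or zero if there is none. We query
\[
Q^{P_1}a_{i,t}+\sum_{\ell=1}^{P_1}Q^{\ell-1}z^\ell_{i,t}\qquad(i\in[T],\ t\in[D]).
\]
The base-$Q$ expansion of the result gives the values of the atoms and the result of $a_{i,t}$. So all tracks are decoded. The summands have disjoint supports, so all multiplicities are at most $Q^{P_1}\le W$.

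It remains to bound the size. Let $N_\ell$ be the size of the largest candidate set in layer $\ell$, and let $u$ be the number associated with its bucket. Layer $\ell$ contributes at most $Q^\ell N_\ell$ if $\ell\le P_1$, and at most $Q^{P_1}2^{d(\ell-P_1)}N_\ell$ otherwise. In both cases this is $n^{\mu+o(1)}N_\ell$ with $\mu=\max\{\eta\ell,\,2\eta\ell-\eta P_1\}$. From $\eta\ell\le\varphi(u)-2\eta$ we get
\[
\eta\ell\le u-2\eta\qquad\text{and}\qquad2\eta\ell-\eta P_1\le(u+w-4\eta)-(w-\eta)=u-3\eta .
\]
Hence each of the boundedly many layers contributes at most $n^{\gamma-\eta}$, and the size is at most $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume $\cR$ and put $x_b=b/B$. We maintain the invariant that before round $j$
\begin{equation}\label{eq:inv}
|C_b|\le n^{\gamma-u_j(x_b)+\eta/2}\qquad\text{for all }b.
\end{equation}
It holds for $j=1$, because a bucket has $n^{\gamma-\beta+o(1)}$ entries. In round $j$, bucket $b$ forms its packet with
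\[
g_b=\big\lfloor\big(u_{j+1}(x_b)-u_j(x_b)\big)/\eta\big\rfloor+2 .
\]
Its cells then have size at most $\lceil4n^{\gamma-u_{j+1}(x_b)-\eta/2}\rceil$, and at most $s$ of them contain a one. So decoding the packet establishes \eqref{eq:inv} for $j+1$. In round $r$ the cells have size at most one, and decoding reveals $\SIGMA$.

We have to show that all packets of round $j$ can be decoded with $(c_j+\eps)k$ queries. Let $D=\lfloor(c_j+\eps)k/T\rfloor=n^{\Omega(1)}$. Place the packets into tracks in the order of $b$, opening a new track whenever the next packet does not fit. The first $\rho T$ tracks form layer $1$, the next $\rho T$ form layer $2$, and so on. A packet has $O(s)=o(D)$ atoms, so every completed layer holds at least $(c_j+\eps/2)k$ atoms of packets.

Write $\ell_b=\bar\ell(u_j(x_b))$. As $u_j$ and $u_{j+1}$ are monotone, their Riemann sums have error $O(1/B)$. By \eqref{eq:schedule}, the number of atoms in the first $b$ packets is
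\[
s\sum_{b'\le b}g_{b'}\le sB\Big(\frac{c_j\varphi(u_j(x_b))}{\eta}+3\Big)\le(1+2\eta)\big(c_j(\ell_b+3)+3\big)k .
\]
We have $\ell_b\ge\varphi(\beta)/\eta-3$. So if $\eta$ is small enough in terms of $\eps$, $c$ and $\varphi(\beta)$, the right-hand side is less than $(c_j+\eps/2)k\,\ell_b$ for all $b$ and $j$. Hence the packet of $b$ lies in one of the first $\ell_b$ layers. By \eqref{eq:inv}, Corollary~\ref{cor:layers} applies, and it uses $DT\le(c_j+\eps)k$ queries.
\end{proof}

\section{Information-Theoretic Converse}\label{sec:inf}
We now prove Theorem~\ref{thm:inf}. A general scheme need not keep candidate sets, and it may store information in correlations that it resolves only in a later round. We therefore read the levels off the queries themselves.

For the queries $a_1,\dots,a_m$ of one round let $\deg(v)=\sum_ta_t(v)$. Let $A$ be the matrix with rows $a_t$, so that a set $X$ has the result vector $AX$. The proof rests on a dichotomy. Ones of large degree have few possible positions, and ones of small degree have few possible result vectors. The proof of the following lemma is in the appendix.

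\begin{lemma}\label{lem:dich}
Let $C\ge1$ be fixed. The following holds uniformly over all lists of $m\le Ck$ queries and all $u\in[\beta,\gamma]$.
\begin{enumerate}
\item[(i)] At most $kn^{\gamma-u+o(1)}$ entries have degree greater than $n^u$.
\item[(ii)] As $X$ ranges over the sets of at most $k$ entries of degree at most $n^u$, the vector $AX$ takes at most $n^{m\varphi(u)+o(k)}$ values.
\end{enumerate}
\end{lemma}

To decide where to apply the dichotomy, we build a discrete schedule backwards, postponing as much work as possible. Fix $c\in[0,C]^r$ and an integer $K$. Put $u_{r+1,i}=\gamma$ for $i\in[K]$. For $j=r,\dots,1$ put $u_{j,0}=\beta$ and $G_{j,0}=0$. Then, for $i=1,\dots,K$, let $u_{j,i}$ be the least $u\in[u_{j,i-1},u_{j+1,i}]$ with
\begin{equation}\label{eq:greedy}
G_{j,i-1}+\frac{u_{j+1,i}-u}{K}\le c_j\varphi(u),\qquad\text{and let}\qquad G_{j,i}=\frac1K\sum_{t\le i}(u_{j+1,t}-u_{j,t}).
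\end{equation}
The interval is non-empty, because $u_{j,i-1}\le u_{j+1,i-1}\le u_{j+1,i}$ for $i>1$. Its right endpoint satisfies the inequality, because $G_{j,i-1}\le c_j\varphi(u_{j,i-1})$. So $u_{j,i}$ exists and $G_{j,i}\le c_j\varphi(u_{j,i})$. Moreover,
\begin{equation}\label{eq:tight}
u_{j,i}>\beta\quad\Longrightarrow\quad G_{j,i}=c_j\varphi(u_{j,i}).
\end{equation}
Indeed, if $u_{j,i}>u_{j,i-1}$, this follows from minimality and continuity. If $u_{j,i}=u_{j,i-1}>\beta$, then induction on $i$ gives $G_{j,i}\ge G_{j,i-1}=c_j\varphi(u_{j,i})$.

The work that would have to be done before the first round is
\[
\Delta_K(c)=\frac1K\sum_{i=1}^K(u_{1,i}-\beta).
\]

\begin{proposition}\label{prop:count}
Fix $C$ and $K$. Uniformly in $c\in[0,C]^r$, every scheme with at most $c_jk$ queries in round $j$ outputs $\SIGMA$ with probability at most $n^{-k(\Delta_K(c)-r/K-o(1))}$.
\end{proposition}
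\begin{proof}
By fixing the random bits we may assume that the scheme is deterministic. A deterministic scheme \emph{separates} a family of sets if different members produce different sequences of results. We will use the following remark. If a scheme separates $\cX$ and $Y$ is a fixed set, then $\{X\setminus Y: Y\subseteq X\in\cX\}$ is separated by a scheme with the same bounds on the round sizes. That scheme adds the known contribution of $Y$ to every result and simulates the original one.

Let $\kappa=\lfloor k/K\rfloor$. Let $N_j(i)$ be the largest size of a family of $i\kappa$-element sets that is separated by a scheme with rounds $j,\dots,r$ of sizes at most $c_jk,\dots,c_rk$. We claim that for $0\le i\le K$
\begin{equation}\label{eq:claim}
\log_nN_j(i)\le\kappa\sum_{t=1}^i(\gamma-u_{j,t})+(r+1-j)\kappa+o(k).
\end{equation}
We use backward induction on $j$. For $j=r+1$ there are no rounds and $N_{r+1}(i)=1$. Let $j\le r$, let $\cX$ be such a family, and let $A$ be the matrix of round $j$. This is the first round of the scheme, so $A$ is the same for all $X\in\cX$.

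Sort the elements of $X\in\cX$ by increasing degree, breaking ties by index. Cut the list into consecutive classes $X_1,\dots,X_i$ of size $\kappa$. Call $t$ \emph{light} if $u_{j,t}>\beta$ and $X_t$ contains an entry of degree at most $n^{u_{j,t}}$. Let $t^*$ be the largest light index, or $0$ if there is none. We count the members of $\cX$ with a given $t^*$.

If $t>t^*$, then $X_t$ lies in a fixed set of at most $kn^{\gamma-u_{j,t}+o(1)}$ entries. For $u_{j,t}=\beta$ this set is $[n]$, and otherwise it is given by Lemma~\ref{lem:dich}(i). Since $\binom N\kappa\le(eN/\kappa)^\kappa$, there are at most $n^{\kappa(\gamma-u_{j,t})+o(k)}$ choices for $X_t$. This settles the case $t^*=0$.

Let $t^*\ge1$. There are at most $n^\kappa$ choices for $X_{t^*}$. All entries of $X'=X_1\cup\dots\cup X_{t^*-1}$ have degree at most $n^{u_{j,t^*}}$. By Lemma~\ref{lem:dich}(ii) and \eqref{eq:tight}, the vector $AX'$ takes at most $n^{kG_{j,t^*}+o(k)}$ values. Once $X_{t^*},\dots,X_i$ and $AX'$ are fixed, so are the results of round $j$. The later rounds must then separate the remaining sets, and by the remark there are at most $N_{j+1}(t^*-1)$ choices for $X'$. Up to $o(k)$, the base-$n$ logarithm of the total count is therefore at most
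\[
\kappa\Big(\sum_{t>t^*}(\gamma-u_{j,t})+1+\sum_{t\le t^*}(u_{j+1,t}-u_{j,t})+\sum_{t<t^*}(\gamma-u_{j+1,t})+r-j\Big).
\]
As $u_{j+1,t^*}\le\gamma$, this is at most the right-hand side of \eqref{eq:claim}. Summing over the at most $K+1$ values of $t^*$ proves the claim.

The signals that the given scheme reconstructs form a separated family. Fixing their first $k-K\kappa<K$ ones shows that there are at most $n^KN_1(K)$ of them. Now divide by $\binom nk\ge(n/k)^k\ge n^{k(\gamma-\beta)}$ and apply \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:repair}
If $\Delta_K(c)\le\xi^2$ for some $\xi\in(0,1)$, then $\big(c_1+(c_1+2)\xi/\varphi(\beta),\,c_2,\dots,c_r\big)\in\cF_r$.
\end{lemma}
\begin{proof}
Let $u_j(x)=u_{j,\max\{1,\lceil Kx\rceil\}}$. By \eqref{eq:greedy}, these functions have all the properties of a schedule with costs $c$, except possibly $u_1\equiv\beta$. Since $u_1$ is non-decreasing and $\int_0^1(u_1-\beta)\le\xi^2$, we have $u_1(1-\xi)\le\beta+\xi$. Hence
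\[
\int_0^1(u_2-\beta)=\int_0^{1-\xi}(u_2-u_1)+\int_{1-\xi}^1(u_2-u_1)+\int_0^1(u_1-\beta)\le c_1(\varphi(\beta)+\xi)+\xi+\xi^2 .
\]
Replacing $u_1$ by the constant $\beta$ thus gives a schedule with the stated costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Fix $C\ge1$ and $\delta>0$. Choose $\xi\in(0,1)$ with $(C+2)\xi\le\delta\varphi(\beta)$, and choose $K\ge2r/\xi^2$. Suppose that $c\in[0,C]^r$ and $(c_1+\delta,c_2,\dots,c_r)\notin\cF_r$. Then $\Delta_K(c)>\xi^2$ by Lemma~\ref{lem:repair}. By Proposition~\ref{prop:count}, the success probability is at most $n^{-\xi^2k/3}$, uniformly in such $c$. Since $\cF_r$ is closed, every $c\notin\cF_r$ is of this kind for suitable $C$ and $\delta$. This proves the first assertion.

For the second, consider a deterministic scheme with at most $m\le(\tau_r-\eps)k$ queries. Group the signals by the vector $(m_1,\dots,m_r)$ of round sizes that they lead to. On one group the scheme agrees with a scheme that gives up as soon as some round $j$ would exceed $m_j$ queries. The bound above applies to the latter with $c_j=m_j/k$ and $\delta=\eps/2$. There are only $(m+1)^r$ groups.
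\end{proof}

\section{Evaluation of the Thresholds}
\begin{proof}[Proof of Theorem~\ref{thm:eval}(a)]
For $r=1$, condition \eqref{eq:schedule} reads $(1-\theta)x\le c_1\varphi(\beta)$, which gives $\tau_1$. An idle round is free, so $\tau_r$ is non-increasing. Summing \eqref{eq:schedule} over $j$ at $x=1$ gives $\tau_r\ge(1-\theta)/\varphi(\gamma)$.

For the limit, fix an integer $J$ and let $K=J^2$ and $r=K+J-1$. Cut $[0,1]$ into $K$ intervals of equal length. On the $i$-th interval let
\[
u_j=\beta+(1-\theta)\,\frac aJ,\qquad\text{where } a=\min\big\{J,\max\{0,\,j-1-K+i\}\big\}.
\]
So each interval climbs $J$ equal steps, one round behind its right neighbour. In any round at most one interval leaves each step. At a point on step $a$, the left-hand side of \eqref{eq:schedule} is therefore at most $(a+1)(1-\theta)/(JK)$. Put $M=\varphi(\gamma)/\varphi(\beta)\ge1$. By concavity,
\[
\varphi(u_j)\ge\Big(1-\frac aJ\Big)\varphi(\beta)+\frac aJ\varphi(\gamma)\ge\frac{a+1}{J+M}\varphi(\gamma).
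\]
The last inequality is linear in $a$ and holds for $a=0$ and $a=J$. Thus we may take $c_j=\frac{(1-\theta)(J+M)}{JK\varphi(\gamma)}$ for all $j$. The sum of these costs tends to $(1-\theta)/\varphi(\gamma)$ as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(b)]
The function $\varphi$ has slope at least $1/2$ below $w+\theta$ and is constant from there on. If $\gamma\ge1+w$, then $\beta\ge w+\theta$, and the claim follows from (a).

Let $\gamma<1+w$ and take an optimal $r$-round schedule. Let $j$ be the first index with $U:=\int_0^1(u_{j+1}-\beta)>0$. Then $u_j=\beta$ on $[0,1)$, and letting $x\to1$ in \eqref{eq:schedule} gives $c_j\ge U/\varphi(\beta)$. For small $\delta>0$, monotonicity gives $u_{j+1}\ge\beta+U/2\ge\beta+\delta$ on $(1-\delta,1]$. Also $\varphi(\beta+\delta)\ge\varphi(\beta)+\delta/2$.

Replace the rounds $1,\dots,j$ by two rounds that lead from $\beta$ to $\beta+\delta\mathbf 1_{(1-\delta,1]}$ and from there to $u_{j+1}$. The first costs $\delta^2/\varphi(\beta)$. Checking $x\le1-\delta$ and $x>1-\delta$ separately, we see that the second costs at most
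\[
\max\Big\{\frac{(1-\delta/2)U}{\varphi(\beta)},\ \frac{U}{\varphi(\beta)+\delta/2}\Big\}\le c_j-\Omega(\delta).
\]
For small $\delta$ the new schedule is strictly cheaper, and it has at most $r+1$ rounds.
\end{proof}

For $\gamma=w=1$ we have $\beta=\theta$ and $\varphi(u)=u$ on $[\theta,1]$. Here the best schedule can be written down.

\begin{proposition}\label{prop:ode}
Let $\gamma=w=1$ and $c\in(0,\infty)^r$. Put $u_{r+1}\equiv1$, and for $j=r,\dots,1$ solve
\[
G_j'=u_{j+1}-u_j,\qquad u_j=\max\{\theta,\,G_j/c_j\},\qquad G_j(0)=0
\]
on $[0,1]$. Then $c\in\cF_r$ if and only if $u_1(1)=\theta$.
\end{proposition}
\begin{proof}
Each equation is Lipschitz in $G_j$ and has a unique solution. Suppose that $u_{j+1}\ge\theta$ is non-decreasing. From $G_j'\le u_{j+1}-G_j/c_j$ we get
\[
G_j(x)\le\int_0^xe^{-(x-y)/c_j}u_{j+1}(y)\,dy\le c_ju_{j+1}(x).
\]
So $u_j\le u_{j+1}$, and hence $G_j$ and $u_j$ are non-decreasing. Also $G_j\le c_ju_j$, which is \eqref{eq:schedule}. If $u_1(1)=\theta$, we thus have a schedule.

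Conversely, let $(\tilde u_j)$ be any schedule with costs $c$. Put $U_j(x)=\int_0^xu_j$ and $\tilde U_j(x)=\int_0^x\tilde u_j$. We show $\tilde U_j\ge U_j$ by backward induction; for $j=r+1$ there is equality. Wherever $\tilde U_j<U_j$, we have
\[
\tilde u_j\ge\max\{\theta,(\tilde U_{j+1}-\tilde U_j)/c_j\}\ge\max\{\theta,(U_{j+1}-U_j)/c_j\}=u_j .
\]
So $U_j-\tilde U_j$ starts at zero and cannot increase while it is positive. It is therefore never positive. In particular $U_1(1)\le\theta$, and continuity gives $u_1\equiv\theta$.
\end{proof}

The following nearly optimal schedule is used again in Section~\ref{sec:crit}.

\begin{lemma}\label{lem:poisson}
Let $0<\alpha<1$, $\lambda=(r!\,\alpha)^{1/r}$ and $u_j(x)=\max\{\alpha,\ \mathbb P(\mathrm{Po}(\lambda x)\ge r+1-j)\}$ for $x\in[0,1]$. These functions are non-decreasing, $\alpha\equiv u_1\le\dots\le u_{r+1}\equiv1$, and $\int_0^x(u_{j+1}-u_j)\le u_j(x)/\lambda$.
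\end{lemma}
\begin{proof}
Let $\pi_t(x)=\mathbb P(\mathrm{Po}(\lambda x)\ge t)$. Then $\pi_0=1$ and $\pi_r\le\lambda^r/r!=\alpha$. For $t\ge1$ we have $\pi_t(0)=0$ and $\pi_t'=\lambda(\pi_{t-1}-\pi_t)$. With $t=r+1-j$ it follows that $\int_0^x(u_{j+1}-u_j)\le\int_0^x(\pi_{t-1}-\pi_t)=\pi_t(x)/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(c)]
The value of $\tau_1$ and the limit follow from (a). For $r=2$ put $b=\theta/(1-\theta)$ and $z=1/c_2$. We may assume $z\ge b$, since otherwise $c_2>\tau_1$. The solution in Proposition~\ref{prop:ode} is $u_2=\theta$ for $x\le b/z$ and $u_2=1-(1-\theta)e^{b-zx}$ afterwards. The least admissible $c_1$ is $\theta^{-1}\int_0^1(u_2-\theta)=(1-\theta-c_2u_2(1))/\theta$. Thus
\[
c_1+c_2=\frac{1-\theta}\theta\Big(1-\frac{1-e^{b-z}}z\Big).
\]
This is smallest when $(1+z)e^{b-z}=1$, and then the bracket equals $z/(1+z)$.

The upper bound on $\tau_r$ is Lemma~\ref{lem:poisson} with $\alpha=\theta$. For the lower bound, take a schedule with positive costs and let $U_j(x)=\int_0^xu_j$. Then $U_{j+1}\le U_j+c_jU_j'$ almost everywhere. Suppose that $U_{j+1}\ge ax^t$ on $[0,1]$, and let $V=ax^{t+1}/(1+(t+1)c_j)$. Then $V+c_jV'\le ax^t$. So $e^{x/c_j}(U_j-V)$ is non-decreasing, and $U_j\ge V$. Starting from $U_{r+1}=x$ we obtain
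\[
\theta(1+c_1)\ge U_2(1)\ge\prod_{t=2}^r(1+tc_{r+2-t})^{-1}.
\]
Hence, for a permutation $c'$ of $c$, the inequality of arithmetic and geometric means gives
\[
\frac1{r!\,\theta}\le\prod_{t=1}^r\Big(\frac1t+c'_t\Big)\le\Big(\frac{1+\ln r+\sum_jc_j}{r}\Big)^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
The first part is a special case of Theorems~\ref{thm:alg} and~\ref{thm:inf}. For the second, Theorems~\ref{thm:alg} and~\ref{thm:eval} give a scheme with a bounded number $r$ of rounds and $m\le(1+\eps/2)(1-\theta)k$ queries. On $L$ units it takes at most $m/L+r$ rounds, and $r=o(k/L)$. Conversely, $m$ queries have at most $(\Gamma+1)^m$ possible sequences of results. This is $o\big(\binom nk\big)$ for $m\le(1-\eps)(1-\theta)k$.
\end{proof}

\section{Pools of Critical Size}\label{sec:crit}
Let $\Gamma=\lfloor n/k\rfloor$. The ideas are the same as before, but errors of order $n^{o(1)}$ per query are no longer affordable.

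\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:crit}]
Consider a deterministic scheme with at most $m=ck$ queries, where $c\le(\ln(n/k))^{1/r}/100$. If $c\le1/2$, it succeeds with probability at most $(\Gamma+1)^{k/2}/\Gamma^k=o(1)$. So let $c>1/2$, which forces $r\le\ln\ln n$. As in Section~\ref{sec:inf}, we may fix the round sizes $m_j=c_jk$ at the price of a factor $(m+1)^r=e^{o(k)}$. Put $\kappa=\lfloor k/(r+1)\rfloor\ge k/(3r)$ and
\[
h_j=3r\Big(r+3+2\sum_{i<j}c_ih_i\Big)\qquad(1\le j\le r+1).
\]
Then $h_{j+1}=(1+6rc_j)h_j$. Therefore $h_{r+1}\le3r(r+3)(1+6c)^r\le(96c)^r\le\ln(n/k)$.

Call an entry \emph{heavy} in round $j$ if its degree in that round exceeds $c_je^{h_j}$. There are at most $ne^{-h_j}$ heavy entries. We describe a correctly reconstructed signal by going through the rounds and disclosing some of its ones.
\begin{itemize}
\item If at least $\kappa$ undisclosed ones are heavy in round $j$, we name $\kappa$ of them as a subset of the heavy entries. We then name all other undisclosed ones as a subset of $[n]$ and stop.
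\item Otherwise we disclose the undisclosed heavy ones as a subset of $[n]$, and state the result vector of the ones that are still undisclosed. Its coordinates sum to at most $m_je^{h_j}$, so it has at most $(e(1+e^{h_j}))^{m_j}\le e^{2h_jm_j}$ possible values.
\end{itemize}
In the second case the description so far determines the results of round $j$, and thus the queries of round $j+1$. If we never stop, it determines the output. So the description always determines the signal.

We have $\binom Nt\le(N/k)^te^k$ for all $N$ and $t$. At most $r+1$ subsets are named, and their sizes can be chosen in at most $k^r\le e^k$ ways. The number of descriptions that stop in round $j$ is therefore at most
\[
(n/k)^k\exp\Big((r+2)k-\kappa h_j+2k\sum_{i<j}c_ih_i\Big)\le e^{-k}(n/k)^k .
\]
A description that never stops leaves at least $\kappa$ ones undisclosed. This saves a factor $(n/k)^\kappa\ge e^{\kappa h_{r+1}}$, so the same bound holds with $j=r+1$. The success probability is thus at most $(m+1)^r(r+1)e^{-k}=o(1)$.
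\end{proof}

For the upper bound let $H=\lfloor\log_4\Gamma\rfloor$ and $c=H^{1/r}$. We may assume $r\le\ln H$, because $\lfloor\ln H\rfloor$ rounds already give $c=O(1)$. A first phase isolates almost all ones. Its analysis is standard and is given in the appendix.

\begin{lemma}\label{lem:isolate}
If $r=1$, then $O(ck)$ queries with $W=1$ reveal $\SIGMA$ w.h.p.\ in polynomial time. If $2\le r\le\ln H$, there are integers $1\le r'<r$ and $1\le b<H$ with $(H/b)^{1/r'}=O(c)$ for which the following holds. In $r-r'$ rounds, with $O(ck)$ such queries and in polynomial time, we can w.h.p.\ cover all ones by disjoint cells of two kinds:
\begin{itemize}
\item at most $2k$ \emph{simple} cells, each of size at most $4^{H-b}$ and containing at most a single one;
\item \emph{exceptional} cells $C$, each of size at most $4^H$ and containing at most $t(C)$ ones, where the numbers $t(C)$ are known and $\sum_Ct(C)\le k/H$.
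\end{itemize}
\end{lemma}

A \emph{bit} is a subset of a simple cell, so its result is $0$ or $1$. We stack bits by a variant of the recursion of Cantor and Mills \cite{CM}.

\begin{lemma}\label{lem:bits}
Suppose that pairwise disjoint bits are arranged in layers $1,\dots,P$ with at most $3^{P-1}$ bits each, and that the bits in layer $\ell$ have size at most $N_\ell$. Then the results of all bits can be computed efficiently from the results of $3^P$ subsets of their union, each of size at most $\sum_\ell2^{\ell-1}N_\ell$.
\end{lemma}
\begin{proof}
For $P=0$ take the empty set. Otherwise split each of the layers $2,\dots,P$ evenly into three groups and apply induction to each group. Let $a,a',a''$ be the $i$-th queries of the three groups, and let $z$ be the $i$-th bit of layer $1$, or empty. Query $a+a'+z$, $a+a''$ and $a'+a''$. The parity of the sum of the three results is the result of $z$. After subtracting it we solve for the results of $a,a',a''$. The size bound follows by induction.
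\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:crit}]
Let $r\ge2$ and apply Lemma~\ref{lem:isolate}, giving up if its conclusion fails. In the first of the remaining $r'$ rounds we solve all exceptional cells. We may assume $t(C)\le4^H$. We give the entries of $C$ distinct non-zero labels modulo a prime $p\in(4^H,2\cdot4^H]$, and query the binary digits of the first $t(C)$ powers of the labels. As in Lemma~\ref{lem:packet}, this reveals the ones in $C$. It takes $O(H\sum_Ct(C))=O(k)$ queries in total. In the same round we query each simple cell once, to learn whether it contains a one.

Add empty cells so that there are exactly $2k$ simple cells. Give the entries of each cell distinct binary addresses of length $2(H-b)$. A cell is at \emph{level} $l$ if we know the first $2(l-b)$ address digits of its one, if it has one. At most $4^{H-l}$ candidates then remain, and $2(l'-l)$ bits within this candidate set raise the level to $l'$. All cells start at level $b$ and are solved at level $H$.

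Take $\lambda$ and $(u_j)$ from Lemma~\ref{lem:poisson} with $\alpha=b/H$ and $r'$ rounds. Note that $(r'/e)(b/H)^{1/r'}\le\lambda\le r'\le\ln H$. With independent uniform $\xi_i\in[0,1)$, we prescribe for cell $i$ before round $j$ the level
\[
l_j(i)=\big\lfloor Hu_j(i/2k)+\xi_i\big\rfloor .
\]
Then $b=l_1(i)\le\dots\le l_{r'+1}(i)=H$. Moreover, $l_j(i)$ has mean $Hu_j(i/2k)$, is within $1$ of this mean, and is at least half of it. By Hoeffding's inequality \cite{Ho} and Lemma~\ref{lem:poisson}, w.h.p.\ for all $i$ and $j$
\begin{equation}\label{eq:bits}
\sum_{i'\le i}\big(l_{j+1}(i')-l_j(i')\big)\le\frac{2kH\,u_j(i/2k)}\lambda+k^{2/3}\le\frac{5k}\lambda\,l_j(i).
\end{equation}

Let $P=\lfloor\frac12\log_3k\rfloor$ and $M=30\max\{1,H/P\}=O(1)$. In each round we use $D=\lceil Mk/(\lambda3^P)\rceil$ copies of the construction in Lemma~\ref{lem:bits}. List the required bits in the order of the cells and deal them cyclically to the copies, filling layer $1$ first, then layer $2$, and so on. Since $D\ge2H$, the bits of one cell go to different copies. So the bits within a copy are disjoint.

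Over all copies, a layer holds at least $Mk/(3\lambda)$ bits. By \eqref{eq:bits}, the first $i$ cells need at most $10k\,l_j(i)/\lambda$ bits. Hence the bits of cell $i$ lie in the first $\min\{l_j(i),P\}$ layers. We may therefore take $N_\ell=4^{H-\ell}$, and every query has size at most $\sum_\ell2^{\ell-1}4^{H-\ell}\le\Gamma$. The number of these queries is
\[
r'D3^P=O(kr'/\lambda)=O\big(k(H/b)^{1/r'}\big)=O(ck).\qedhere
\]
\end{proof}

\section{Conclusions and Open Problems}
We have determined, to first order, how many queries per round are needed to reconstruct a sparse signal from pools of bounded volume and multiplicity, and we have shown that polynomial time costs nothing extra. The optimal schemes keep different parts of the signal at different stages and let them share the same queries.

Several questions remain. Our algorithm may fail with a small probability, and we do not know the $r$-round thresholds for deterministic schemes that must identify every signal. The decoder relies on exact results. Additive noise would erase the lowest digits, which suggests a version of \eqref{eq:schedule} with a different function $\varphi$. Finally, our analysis is asymptotic and its error terms decay slowly. It would be useful to know how much of the gain from pipelining can be realized at laboratory scale.

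\appendix
\begin{proof}[Proof of Lemma~\ref{lem:closed}]
The choice $u_2=\dots=u_{r+1}\equiv\gamma$ is a schedule whenever $c_1\ge(1-\theta)/\varphi(\beta)$. Increasing a cost preserves \eqref{eq:schedule}. Now take schedules whose costs converge to $c$. By Helly's selection theorem, along a subsequence each of the monotone functions $u_j$ converges at every point of $[0,1]$. By dominated convergence and the continuity of $\varphi$, the limits form a schedule with costs $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
The degrees sum to at most $m\Gamma$, which gives (i). For (ii) let $m\ge1$. For $Z\ge1$, the number of vectors in $\mathbb N_0^m$ with coordinate sum at most $kZ$ is
\begin{equation}\label{eq:simplex}
\binom{\lfloor kZ\rfloor+m}{m}\le e^m\Big(1+\frac{kZ}m\Big)^m\le Z^me^{m+k}.
\end{equation}
With $Z=n^u$ this bounds the number of values of $AX$ by $n^{mu+o(k)}$.

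The other two terms of $\varphi$ come from Maurey's sampling argument \cite{Pi}. A column $A_v$ of degree at most $n^u$ satisfies
\[
\|A_v\|_2^2\le R^2:=\min\{Wn^u,\,CkW^2\},\qquad\text{where}\qquad 1\le R=n^{\min\{(u+w)/2,\ w+\theta/2\}+o(1)} .
\]
Let $J=\lceil\ln n\rceil$, and let $Y$ contain each element of $X$ independently with probability $1/J$. Then $\mathbb E|Y|\le k/J$ and
\[
\mathbb E\|AX-J\,AY\|_2^2=(J-1)\sum_{v\in X}\|A_v\|_2^2\le JkR^2 .
\]
By Markov's inequality, some $Y$ has both $|Y|\le3k/J$ and $\|AX-J\,AY\|_2^2\le3JkR^2$. There are at most $(n+1)^{3k/J}=e^{O(k)}$ subsets of $[n]$ of this size. By the Cauchy--Schwarz inequality, the integer vector $AX-J\,AY$ has $\ell_1$-norm at most $kR\sqrt{3CJ}$. By \eqref{eq:simplex}, it takes at most $2^m(R\sqrt{3CJ})^me^{m+k}=R^mn^{o(k)}$ values. Together with $Y$ it determines $AX$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
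Since $n\le k(\Gamma+1)\le4k\cdot4^H$, we can add dummy zeros to obtain exactly $4k\cdot4^H$ entries. We permute them uniformly at random. An \emph{$l$-cell} is one of the $4k\cdot4^l$ consecutive blocks of $4^{H-l}$ entries. Let $Z_l$ be the number of ones that share their $l$-cell with another one. Then $\mathbb EZ_l\le k4^{-l}$, and moving a single one changes $Z_l$ by at most $2$. Exposing the ones one at a time, Azuma's inequality shows that w.h.p.
\begin{equation}\label{eq:share}
Z_l\le k4^{-l}+k^{2/3}\qquad\text{for all }l\le H .
\end{equation}
In particular $Z_l=o(k/H)$ for $l\ge\ln H$.

\emph{Case 1: $c\ge\ln H$.} This includes $r=1$. Let $b=\lceil c\rceil$ and $M=\lceil2/(1-\theta)\rceil b$. We use one round, in the manner of a count-min sketch \cite{CoMu}. Take $M$ independent uniform partitions of the $b$-cells into $4k$ groups of $4^b$ cells, and query all groups. These are $O(ck)$ queries of size at most $\Gamma$. For a $b$-cell $C$ let $t(C)$ be the smallest result of a group containing it. Let $e(C)\ge0$ be the amount by which $t(C)$ exceeds the number of ones in $C$.

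In one partition, the other cells in the group of $C$ contain at most $1/4$ ones in expectation. So they contain a one with probability at most $1/4$. By independence $\mathbb E\,e(C)\le4^{-M}$, and hence
\[
\mathbb E\sum_Ce(C)\le4k\,4^{b-M}.
\]
If $r=1$, then $b=H$, the cells are single entries, and this bound is $o(1)$. So $t=\SIGMA$ w.h.p.

If $r\ge2$, the bound is at most $4k4^{-b}=o(k/H)$, so $\sum_Ce(C)\le k/(4H)$ w.h.p. Declare the cells with $t(C)=1$ simple and those with $t(C)\ge2$ exceptional. There are at most $k+\sum_Ce(C)\le2k$ simple cells. The sum of $t(C)$ over the exceptional cells is at most $Z_b+2\sum_Ce(C)\le k/H$. With $r'=r-1$ we have $(H/b)^{1/r'}\le c$.

\emph{Case 2: $c<\ln H$.} Now $r>\ln H/\ln\ln H$. Let $b=1$, $r_0=\lceil\sqrt{2\ln H}\rceil$, $r'=r-r_0$ and $l_i=i(i+1)/2$. In round $1$ query all $16k$ $1$-cells. In round $i=2,\dots,r_0$ query all $l_i$-cells inside those $l_{i-1}$-cells that contain at least two ones. By \eqref{eq:share} this takes at most
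\[
16k+\sum_{i=2}^{r_0}4^i\big(k4^{-l_{i-1}}+k^{2/3}\big)=O(k)
\]
queries, and we give up if it would take more. The queried cells with result $1$ are simple. The $l_{r_0}$-cells with a result $t(C)\ge2$ are exceptional. Since $l_{r_0}\ge\ln H$, their results sum to $Z_{l_{r_0}}\le k/H$. Finally,
\[
H^{1/r'}=c\,\exp\Big(\frac{r_0\ln H}{r\,r'}\Big)=(1+o(1))\,c.\qedhere
\]
\end{proof}

\end{document}
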